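\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\MM}{\mathfrak{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\myParagraph}[1]{\smallskip\noindent{\bf #1.}}

\title{Safe Non-Stochastic Control of Driftless Control-Affine Systems:\\ When Is Sublinear Policy Regret Possible?}
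\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a nonlinear system under persistent adversarial noise can be kept safe with sublinear \emph{policy regret}, that is, sublinear excess loss over a clairvoyant controller that follows its own trajectory. We consider driftless systems $x_{t+1}=x_t+g(x_t)u_t+w_t$ with analytic, linearly independent, bracket-generating control fields. An adversary who moves second picks convex Lipschitz losses, noise of small but fixed size, and slowly moving convex safe sets. The comparator keeps a small fixed clearance and spends total control effort at most $P$ in $T$ rounds. Under a regularity condition, which we prove to hold near every point of an open dense set, the answer is given by one geometric invariant, the \emph{depth}. The minimax regret is $\Theta(\sqrt{TP})$ at depth one, $\Theta(T^{2/3}P^{1/3})$ at depth two, and $\Theta(T)$ at infinite depth. At other depths it exceeds the second rate by at least a power of $\log(T/P)$ and is $O(T^{1-\alpha}P^{\alpha})$ for some $\alpha>0$. With two inputs, or with one input fewer than states, a rank test decides the rate. The unicycle has regret of order $T^{2/3}$, whereas the kinematic car and the Brockett integrator have linear regret however small the noise is. In particular, Lie brackets do not determine whether sublinear regret is possible.
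\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{ robot} that is disturbed at every step should avoid collisions and, over a long mission, perform about as well as a controller that knew the disturbances in advance. Zhou, Song, and Tzoumas~\cite{zst} posed this problem for control-affine systems as a game between a controller and an adversary. They showed that projected gradient descent on the input is safe and satisfies a dynamic regret bound. Three difficulties remain.

\paragraph*{Challenge I: Counterfactual Comparison} The regret in~\cite{zst} applies the comparator's input at the \emph{learner's} current state. It therefore does not charge the learner for being in a bad state. Policy regret does, because the comparator follows its own trajectory.

\paragraph*{Challenge II: Persistent Noise} Noise of size $W$ has total magnitude up to $WT$. An analysis that pays for the noise as a perturbation gives only linear regret. The learner must instead approach the comparator to an accuracy far below the noise level.

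\paragraph*{Challenge III: Underactuation} A vehicle moves sideways by first changing its state, so that other input directions become available. The adversary can cancel any change smaller than $W$. Thus arbitrarily small corrections need maneuvers of fixed size, and these must be undone precisely while the noise continues.

\myParagraph{Contributions} We determine when these difficulties can be overcome for driftless systems, the standard kinematic models of wheeled robots. We use the discrete-time, additive-noise model of~\cite{zst}. The control fields are analytic, independent, and bracket generating, and the losses are convex and Lipschitz. The noise and the speed of the safe sets are bounded by a small constant. The comparator keeps a small clearance and has total control effort at most $P$.

\paragraph{Approach} We define an increasing chain of subspaces. Each consists of the directions that can be corrected to any accuracy by maneuvering in the previous one. The \emph{depth} is the number of steps that the chain needs to fill the state space, and is infinite if the chain stalls. At finite depth, Algorithm~\ref{alg} runs gradient descent on a set-point and follows it with occasional maneuvers. If the chain stalls, its last member yields a winning strategy for the adversary.

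\paragraph{Generality} The chain is defined for \emph{regular} systems, with any number of states and inputs. Every system in our class is regular near every point of an open dense set (Proposition~\ref{prop:generic}). All examples in Section~\ref{sec:examples} are regular on the whole workspace.

\paragraph{Guarantees and Optimality} For regular systems and fixed $P$, safe control with sublinear policy regret is possible \emph{if and only if the depth is finite} (Theorem~\ref{thm:main}). The minimax regret is $\Theta(\sqrt{TP})$ exactly at depth one, which means full actuation, and $\Theta(T^{2/3}P^{1/3})$ exactly at depth two. No rate lies between these two, and a sublinear rate is always smaller than $T$ by a power of $T$. For regular systems with two inputs, or with one input fewer than states, the only rates are these two and $\Theta(T)$ (Corollary~\ref{cor}). This covers all regular systems with at most four states.

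\section{Related Work}\label{sec:related}

\myParagraph{Safe online control} For linear systems, non-stochastic control~\cite{agarwal} has been extended to fixed hard constraints with $\tilde O(\sqrt T)$ policy regret~\cite{li,jiang}, and to adversarial constraints with sublinear violation~\cite{liu}. The work~\cite{zst} allows nonlinear dynamics with drift and time-varying constraints. It assumes that a safe input exists at every safe state, and it bounds the one-step regret described above. Our lower bounds concern a different quantity and do not contradict that result.

\myParagraph{Online learning with dynamics} Policy regret bounds for nonlinear systems are known under ergodicity or contraction conditions~\cite{bhatia,lin}. Brown, Papadimitriou, and Roughgarden~\cite{brown} obtain $O(\sqrt T)$ regret when nearby states can be reached in one step, which corresponds to our depth one. Xu~\cite{xu} characterizes learnability for linear systems by a reduction to learning with switching costs, and Emek \emph{et al.}~\cite{emek} give a related reduction when every comparator can be chased at bounded cost. Like~\cite{brown,xu,emek}, we separate learning a reference from following it. The new question is when following is possible.

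\myParagraph{Dynamic regret and switching} The rate $\sqrt{TP}$ is the usual one for dynamic regret~\cite{zinkevich,zhang}, and our set-point analysis follows~\cite{zinkevich}. With $K$ switches against an adaptive adversary, the minimax regret is $\Theta(T/\sqrt K)$~\cite{chen}, so a fixed price per switch gives $T^{2/3}$. Our problem has no such price built in; the noise creates it. Revealing a hidden parameter through a martingale, as our sublinear lower bounds do, is an idea from repeated games~\cite{aumann}.

\myParagraph{Nonholonomic control} Without noise, bracket-generating systems are controllable~\cite{montgomery}. The known obstructions to their stabilization and to universal tracking concern continuous feedback~\cite{brockett,lizarraga}, whereas ours apply to all causal controllers. The leaves in Section~\ref{sec:depth} are discrete-time orbits in the sense of~\cite{js}. The descent step in Lemma~\ref{lem:fine} is a weighted variant of Kaczmarz's method~\cite{kaczmarz}.

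\section{Problem Formulation}\label{sec:problem}

We write $B_r$ for the closed Euclidean ball of radius $r$ at the origin, and $\Pi_A$ for the Euclidean projection onto $A$.

\myParagraph{Driftless Control-Affine Systems} The state $x_t\in\R^n$ and the input $u_t\in\R^m$ obey
\begin{equation}\label{eq:sys}
x_{t+1}=x_t+g(x_t)u_t+w_t,\quad x_1=0,\quad \|u_t\|\le1 .
\end{equation}

\begin{assumption}[Control Fields]\label{as:g}
The known matrix $g$ is real analytic on a neighborhood of $B_4$. At every point there, its columns are independent and, with their iterated Lie brackets, span $\R^n$.
\end{assumption}

Let $D(x)=\im g(x)$. Let $G\ge1$ bound, on $B_4$, the norms of $g$ and of its pseudoinverse and the Lipschitz constant of $g$.

\myParagraph{Safety Constraints} The safe set is $\calS_t=\calQ_t+B_\rho$, where $\rho\in(0,1]$ is a fixed \emph{clearance}.

\begin{assumption}[Noise and Safe Sets]\label{as:w}
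Each $\calQ_t\subseteq B_1$ is nonempty, compact, and convex, and $0\in\calQ_1$. For a known $W>0$, we have $\|w_t\|\le W$, and the Hausdorff distance between $\calQ_t$ and $\calQ_{t+1}$ is at most $W$.
\end{assumption}

\begin{assumption}[Losses]\label{as:c}
Each $c_t:\R^n\times\R^m\to\R$ is convex, and $|c_t(x,u)-c_t(x',u')|\le\|x-x'\|+\|u-u'\|$.
\end{assumption}

The adversary first announces $\calQ_1$. In round $t$ the controller picks $u_t$, and then the adversary picks and reveals $w_t$, $\calQ_{t+1}$, and $c_t$. A controller is \emph{safe} if $x_t\in\calS_t$ for all $t$ in every run.

\myParagraph{Control Performance Metric} A \emph{comparator} is a solution $(x_t^*,u_t^*)$ of~\eqref{eq:sys} under the realized noise, with $x_t^*\in\calQ_t$ for all $t$. It may be chosen in hindsight. Its \emph{effort} is $C_T=\sum_{t=1}^T\|u_t^*\|$.

\begin{definition}[Dynamic Policy Regret]
The regret against a comparator is
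\[
\Reg_T=\sum_{t=1}^T c_t(x_{t+1},u_t)-\sum_{t=1}^T c_t(x^*_{t+1},u^*_t).
\]
The minimax regret $\MM(T,P)$ is the infimum over safe, possibly randomized, controllers of the supremum of $\mathbb E\,\Reg_T$ over adversaries that end the game by naming a comparator with $C_T\le P$.
\end{definition}

When $g=I$ and there is no noise, $C_T$ is the usual path length. In~\cite{zst}, $C_T$ denotes the variation of the comparator's inputs. That variation is at most twice the effort, so our lower bounds also apply to it. Our upper bounds are in terms of the effort only.

\begin{problem}
Given $g$ and small fixed $\rho$ and $W$, determine how $\MM(T,P)$ grows, and in particular whether it is sublinear in $T$.
\end{problem}

\section{Algorithm for Safe Control under Persistent Noise}\label{sec:alg}

We first define the depth, then state the maneuvers that it provides, and then give the algorithm. All proofs are in the Appendix.

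\subsection{Preliminaries: The Depth of a System}\label{sec:depth}

Let $\nu_t=\sum_{s<t}w_s$ and $y_t=x_t-\nu_t$, and define $y_t^*$ likewise. Then
\[
y_{t+1}=y_t+g(x_t)u_t,\qquad x_t-x_t^*=y_t-y_t^* .
\]
We call a change in $y$ a \emph{displacement}. The noise does not enter the gap to the comparator directly, but it decides where $g$ is evaluated.

Suppose that displacements in a subspace $L$ can already be undone to any accuracy. The controller can then afford to travel by steps in $D(x)\cap L$. It can change $p^\top y$ if this takes it to a place where $g^\top p$ is nonzero whatever the noise does. The next definition describes the vectors $p$ for which there is no such place.

For a finite sequence $\bv=(v_1,\dots,v_N)$ in $\R^n$, put $|\bv|=\sum_i\|v_i\|$. Let $E_\bv(x)$ be the result of applying the maps $x\mapsto x+\Pi_{D(x)\cap L}v_i$ in order.

\begin{definition}[Regular Subspace]\label{def:regular}
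A proper subspace $L$ is \emph{regular}, with \emph{successor} $L^+$, if the following hold.

(R1) The dimension of $D(x)\cap L$ is constant on a neighborhood of $B_4$.

(R2) There is an analytic submersion $\zeta$ on a neighborhood of $B_4$ such that $\zeta(x+v)=\zeta(x)$ whenever $v\in D(x)\cap L$ and $x,x+v\in B_4$. Its level sets are called \emph{leaves}. For each $x\in B_3$, the map $\bv\mapsto E_\bv(x)$ has rank equal to the dimension of the leaves at sequences with arbitrarily small $|\bv|$.

(R3) For $x\in B_3$ and $a,\omega\in(0,\frac12]$, let $\calZ_L(x,a,\omega)$ be the set of unit vectors $p\perp L$ with this property: every point of the leaf of $x$ at distance less than $a$ from $x$ is at distance at most $\omega$ from a zero of $g(\cdot)^\top p$. There is $a_0\in(0,\frac12]$ such that
\begin{equation}\label{eq:succ}
\bigcap_{\omega>0}\spn\calZ_L(x,a,\omega)=(L^+)^\perp
\end{equation}
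for all $x\in B_3$ and $a\le a_0$.
\end{definition}

The span of the empty set is $\{0\}$. The spans in~\eqref{eq:succ} are nested, so the intersection is attained for all small $\omega$. By continuity, (R2) determines the tangent spaces of the leaves, so $L^+$ does not depend on the choice of $\zeta$. Also $L\subseteq L^+$.

\begin{definition}[Depth]
Put $L_0=\{0\}$ and $L_{j+1}=L_j^+$. Stop when $L_j=\R^n$ or $L_j^+=L_j$, which takes at most $n$ steps. The system is \emph{regular} if all proper subspaces met in this way are regular. Its \emph{depth} $d$ is the least $j$ with $L_j=\R^n$, and $d=\infty$ if there is none.
\end{definition}

Regularity plays the role of the constant-rank hypotheses of geometric control, and it excludes only exceptional points.

\begin{proposition}[Regularity Is Generic]\label{prop:generic}
Let $g$ be analytic with independent columns on an open set. Every point of an open dense subset is the center of a ball on which the system is regular, once that ball is translated and rescaled to $B_4$.
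\end{proposition}

The first steps of the chain are explicit. Let
\[
\calK=\bigcap_{x\in B_4}D(x)
\]
be the directions that are actuated everywhere. Let $H(x)$ be spanned by the columns of $g(x)$ and of all its iterated derivatives along $\calK$. By analyticity, $H$ is constant along $\calK$ in $B_4$, and $H(x)$ is the span of the spaces $D(x+k)$ over all $k$ in any small neighborhood of $0$ in $\calK$.

\begin{proposition}[Rank Test]\label{prop:test}
Under Assumption~\ref{as:g}, $L_0$ is regular and $L_1=\calK$. Hence $d=1$ if and only if $m=n$. For $m<n$:

(a) The system is regular with $d=2$ if and only if $H(x)=\R^n$ for all $x\in B_3$. If it is regular with $3\le d<\infty$, then $H(x)\ne\R^n$ for all $x\in B_3$.

(b) Suppose that $H(x)\neq\R^n$ for all $x\in B_4$. If $\calK=\{0\}$, or $\dim\calK=m-1$, or $m=n-1$, then the system is regular with $d=\infty$.
\end{proposition}

\subsection{Maneuvers}

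A \emph{maneuver} is a causal input rule that runs for finitely many rounds. The first kind is fast, but its accuracy is limited by the noise.

\begin{lemma}[Coarse Maneuvers]\label{lem:coarse}
Under Assumption~\ref{as:g}, for each $R\in(0,\frac1{2G}]$ there are $r\in(0,R]$ and $C>0$ as follows. For $x\in B_2$, $\|v\|\le r$, and $\varepsilon\in(0,1)$, there are $N=\lceil C/\varepsilon\rceil$ inputs of total norm at most $R$ whose noise-free displacement from $x$ is within $\varepsilon$ of $v$. Under noise with $NW\le\frac12$, it is within $\varepsilon+NW$ of $v$.
\end{lemma}

The second kind reaches any accuracy at a fixed noise level. Its guarantees hold for as long as each round starts with the state in $B_2$.

\begin{lemma}[Fine Maneuvers]\label{lem:fine}
Let Assumption~\ref{as:g} hold, and let the system be regular with $d<\infty$. For each $a\in(0,1/G]$ there are $b,W_0,\kappa>0$ as follows. If $W\le W_0$, $\|v\|\le b$, and $\varepsilon\in(0,\frac12]$, then some maneuver keeps its running displacement in $B_a$, ends with displacement within $\varepsilon$ of $v$, and lasts at most $\varepsilon^{-\kappa}$ rounds, for every noise sequence. If $d=2$ and $\|v\|>\varepsilon$, then $3n\lceil\log_2(\|v\|/\varepsilon)\rceil$ rounds suffice.
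\end{lemma}

\subsection{The Algorithm}

Algorithm~\ref{alg} runs gradient descent on a set-point $\theta_t$ for $y_t$. The set-point is projected onto $\calY_t=\calQ_t-\nu_t$ only when it is farther than $b$ from that set. We call this event an \emph{alarm}. An alarm triggers a coarse maneuver, which preserves safety. Otherwise the controller rests until it lags by $3\eta$, and then catches up with a fine maneuver. When $d=1$, lines 3--8 are replaced by $u_t=g(x_t)^{-1}(\theta_t-y_t)$.

\begin{algorithm}[t]
\small
\caption{Safe Set-Point Descent with Maneuvers.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Accuracy $\eta$; step size $\gamma$; threshold $b$.
\STATE Set $\theta_1=0$;
\FOR{$t=1,\dots,T$}
\IF{round $t-1$ raised an alarm}
\STATE Drop any maneuver; start a coarse one for $v=\theta_t-y_t$;
\ELSIF{no maneuver is running and $\|\theta_t-y_t\|>3\eta$}
\STATE Start a fine maneuver for $v=\theta_t-y_t$ with accuracy $\eta$;
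\ENDIF
\STATE Apply the maneuver's next input, or $u_t=0$ if none is running;
\STATE Observe $w_t,\calQ_{t+1},c_t$; put $\ell_t(y)=c_t(y+\nu_{t+1},0)$;
\STATE Take $h_t\in\partial\ell_t(\theta_t)$ and set $\theta_{t+1}=\theta_t-\gamma h_t$;
\IF{$\dist(\theta_{t+1},\calY_{t+1})>b$}
\STATE Raise an alarm and project $\theta_{t+1}$ onto $\calY_{t+1}$;
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Dynamic Regret Analysis}\label{sec:regret}

\begin{theorem}[Depth and Minimax Regret]\label{thm:main}
Let Assumptions~\ref{as:g}--\ref{as:c} hold, and let the system be regular with depth $d$. There is $\rho_0>0$, and for each $\rho\in(0,\rho_0]$ there is $W_0>0$, such that the following holds for each fixed $W\in(0,W_0]$. Safe controllers exist, and for all large $T$ and all $1\le P\le T$:

(i) If $d=1$, then $\MM(T,P)=\Theta(\sqrt{TP})$.

(ii) If $d=2$, then $\MM(T,P)=\Theta(T^{2/3}P^{1/3})$.

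(iii) If $3\le d<\infty$, then for some $\alpha>0$,
\[
\Omega\Big(T^{2/3}P^{1/3}\log^{1/3}\tfrac{2T}{P}\Big)\le\MM(T,P)\le O(T^{1-\alpha}P^{\alpha}).
\]

(iv) If $d=\infty$, then $\MM(T,P)=\Theta(T)$.

The constants depend only on $g$, $\rho$, and $W$. The upper bounds in (i)--(iii) are attained in every run by Algorithm~\ref{alg}, tuned with $T$ and $P$.
\end{theorem}

If $m<n$, bracket generation forces $m\ge2$ and $\dim\calK<m$. Proposition~\ref{prop:test} therefore gives the following explicit form of the theorem.

\begin{corollary}[Trichotomy]\label{cor}
Let Assumptions~\ref{as:g}--\ref{as:c} hold with $m=2$ or $m\ge n-1$, as is always the case when $n\le4$. For $\rho,W,T,P$ as in Theorem~\ref{thm:main}, the order of $\MM(T,P)$ is
\[
\begin{cases}
\sqrt{TP}&\text{if }m=n,\\
T^{2/3}P^{1/3}&\text{if $m<n$ and $H=\R^n$ throughout $B_3$},\\
T&\text{if $H\ne\R^n$ throughout $B_4$}.
\end{cases}
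\]
\end{corollary}

By analyticity, in the only remaining case $H=\R^n$ outside a closed nowhere dense set. Such a system is not regular, but the second rate holds locally away from that set.

\paragraph{Dependency on the noise} The exponents in (i), (ii), and (iv) are the same for all small $W>0$. We have not optimized the constants, and the slope that the general proof gives in (iv) is very small. Section~\ref{sec:brockett} obtains the slope $W^2/48$ for one system.

\paragraph{Dependency on the safe sets} The bound in~\cite{zst} contains a term $S_T$ for the motion of the feasible sets. No such term appears here. Each projection lowers the potential of gradient descent by more than the resulting maneuvers cost.

\begin{remark}[Scope of the Lower Bounds]
The lower bounds use the order of play. For a deterministic controller, the adversary's moves can be fixed in advance by simulation. We make no claim about randomized controllers facing an oblivious adversary. In (iv), the loss is simply the distance to a visible target that applies one input and then drifts with the noise.
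\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Standard Two-Input Models}

Table~\ref{tab} applies Corollary~\ref{cor}. In the first three rows, $\calK$ is spanned by the constant field. For the car, $x_3$ is the heading and $x_4$ is the steering angle, and $H(x)$ omits the sideways direction $(-\sin x_3,\cos x_3,0,0)$. For the Brockett integrator, $\calK=\{0\}$.

\begin{table*}[t]
\centering
\caption{Minimax policy regret for fixed $P$ under small persistent noise.}\label{tab}
\begin{tabular}{llccc}
\toprule
System & Columns of $g$ & $\dim H$ & Depth & Regret\\
\midrule
Unicycle & $(\cos x_3,\sin x_3,0)$,\ \ $e_3$ & $3$ & $2$ & $\Theta(T^{2/3})$\\
Power form, $n\ge3$ & $(0,1,x_1,\dots,x_1^{n-2})$,\ \ $e_1$ & $n$ & $2$ & $\Theta(T^{2/3})$\\
Kinematic car & $(\cos x_3\cos x_4,\sin x_3\cos x_4,\sin x_4,0)$,\ \ $e_4$ & $3$ & $\infty$ & $\Theta(T)$\\
Brockett integrator & $(1,0,-x_2)$,\ \ $(0,1,x_1)$ & $2$ & $\infty$ & $\Theta(T)$\\
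\bottomrule
\end{tabular}
\end{table*}

The power form needs brackets of length $n-1$, yet its exponent does not depend on $n$. For $n=3$, the change of coordinates $x_3\mapsto 2x_3-x_1x_2$ carries its fields to those of the Brockett integrator. Thus systems with identical bracket relations can have regret $T^{2/3}$ and $T$. The depth depends on the coordinates in which the steps and the noise in~\eqref{eq:sys} are additive.

\subsection{A Direct Bound for the Brockett Integrator}\label{sec:brockett}

This case shows the mechanism behind (iv) in a few lines. Let $W\le1$ and $\calQ_t=B_1$. The comparator applies $\pm(W/2,0)$ once and then rests. Write the gap $x-x^*$ as $(h,z)\in\R^2\times\R$. The sign is chosen so that $\|h\|\ge W/2$ after round 1. In every round, the adversary can put the comparator's planar position $c$ anywhere in the disc of radius $W/2$. The next input then conserves $z-(c+h_0)\wedge h$, where $h_0$ is the current value of $h$ and $\wedge$ is the planar determinant. Consider
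\[
\Phi=\max_{\|\xi\|\le W/4}|z-\xi\wedge h|=|z|+W\|h\|/4 .
\]
If $\|h\|\le W/4$, the adversary takes $c=\xi-h$ for a maximizer $\xi$, and $\Phi$ cannot decrease. Otherwise it takes $c$ with $|z-c\wedge h|\ge W\|h\|/2$. Since $\|c+h\|\le3\|h\|$, the next gap satisfies $|z'|+3\|h\|\|h'\|\ge W\|h\|/2$. Dividing by $12\|h\|/W\ge1$ gives $\Phi'\ge W^2/24$. So the gap always has norm at least $W^2/48$, and the loss $\|x-x_{t+1}^*\|$ forces $\Reg_T\ge W^2T/48$.

\subsection{A System of Depth Three}\label{sec:three}

In $\R^5$, take the columns $e_1$, $e_2+x_1e_3$, and $e_4+x_2e_5$. Then $L_1=\spn\{e_1\}$. For small $\omega$, a vector $p\in\calZ_{L_1}$ satisfies $p_2+x_1p_3=0$ at two values of $x_1$, so $p_2=p_3=0$. The remaining condition $p_4+x_2p_5=0$, with $x_2$ ranging over an interval, gives $L_2=\spn\{e_1,e_2,e_3\}$. The leaves of $L_2$ are its cosets, and the same argument gives $L_3=\R^5$. Appendix~\ref{app:fine} shows that this system attains the lower bound in (iii). Hence that bound cannot be raised in general, and a fourth rate does occur with five states.

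\section{Conclusion}\label{sec:conclusion}

\myParagraph{Summary} For regular analytic driftless systems under small persistent noise, safe control with sublinear policy regret against comparators of bounded effort is possible exactly at finite depth. Any underactuation raises the exponent from $1/2$ to at least $2/3$, and controllability does not suffice for sublinear regret.

\myParagraph{Future work} We have not determined the exact rate at finite depth $d\ge3$, apart from the example above. Also open are non-regular points, systems with drift, and randomized controllers against oblivious noise.

\appendices

\section{Proof of Theorem~\ref{thm:main}: Upper Bounds}\label{app:upper}

\myParagraph{Parameters} First let $2\le d<\infty$. Take $r$ from Lemma~\ref{lem:coarse} with $R=\rho/(4G)$. Take $b$ from Lemma~\ref{lem:fine} with $a=r/2$, and decrease it so that $b\le r/8$. Coarse maneuvers use $\varepsilon=b/4$ and last $N_0$ rounds.

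Let $1\le\tau_1\le\tau_2$ bound the duration of a fine maneuver of accuracy $\eta$ for $\|v\|\le4\eta$ and for $\|v\|\le b$, respectively. For $d=2$ take $\tau_1=6n$ and $\tau_2=3n\lceil\log_2(1/\eta)\rceil$. Otherwise take $\tau_1=\tau_2=\eta^{-\kappa}$. Put $\gamma=\eta^2/\tau_1$. For small enough $W_0$, and all $\eta$ up to some $\eta_0>0$,
\begin{equation}\label{eq:param}
\begin{gathered}
4\eta\le b,\qquad \gamma\tau_2\le\eta,\\
N_0(\gamma+2W)\le b/2,\qquad 4\gamma(N_0+\tau_2)\le b^2 .
\end{gathered}
\end{equation}

\myParagraph{Safety} We argue by induction on $t$, so all earlier states lie in $B_2$ and the lemmas apply. By construction $\dist(\theta_t,\calY_t)\le b$. This distance grows by at most $\gamma+2W$ per round. Hence $\theta$ moves by at most $2b$ in an alarm round, and no alarm occurs in the following $N_0$ rounds. So coarse maneuvers are never interrupted.

In the absence of an alarm, the lag $\|\theta-y\|$ is at most $b/2+N_0\gamma\le b$ after a coarse maneuver, at most $\eta+\gamma\tau_2\le2\eta$ after a fine one, and at most $3\eta+\gamma\le4\eta$ after a round of rest. Thus every fine maneuver starts with $\|v\|\le b$, and during it the lag is at most $a+b+\eta$. Every coarse maneuver therefore starts with $\|v\|\le a+4b\le r$, and during it the lag is at most $r+GR+b\le\rho/2+b$. In all cases
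\[
\dist(x_t,\calQ_t)=\dist(y_t,\calY_t)\le\rho/2+2b\le\rho .
\]

\myParagraph{Regret of the set-point} We have $y_t^*\in\calY_t$, so $\|\theta_t-y_t^*\|\le3$. Also $\|y^*_{t+1}-y_t^*\|\le G\|u_t^*\|$. Therefore
\[
\|\theta_t-y^*_{t+1}\|^2\le\|\theta_t-y_t^*\|^2+7G^2\|u_t^*\| .
\]
By convexity and $\|h_t\|\le1$, the gradient step increases the squared distance to $y^*_{t+1}$ by at most $\gamma^2-2\gamma[\ell_t(\theta_t)-\ell_t(y^*_{t+1})]$. By the Pythagorean inequality, an alarm then lowers it by at least $b^2$. Let $A$ be the number of alarms. Summing from $\theta_1=y_1^*=0$ gives
\begin{equation}\label{eq:ogd}
\sum_{t=1}^T[\ell_t(\theta_t)-\ell_t(y^*_{t+1})]\le\frac{7G^2C_T-Ab^2}{2\gamma}+\frac{\gamma T}{2}.
\end{equation}

\myParagraph{Cost of following} By Assumption~\ref{as:c}, $\Reg_T$ exceeds the left side of~\eqref{eq:ogd} by at most
\[
C_T+\sum_{t=1}^T\big(\|y_{t+1}-\theta_t\|+\|u_t\|\big).
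\]
A round of rest adds at most $3\eta$ to the sum, and any other round at most $2$. The coarse maneuver and the first fine maneuver after each alarm take at most $A(N_0+\tau_2)$ rounds in total. By~\eqref{eq:param}, the negative term in~\eqref{eq:ogd} pays for them.

Every other fine maneuver starts with $\|v\|\le4\eta$, after the lag has grown from at most $2\eta$ to more than $3\eta$. This growth takes at least $\eta/\gamma$ rounds. So these maneuvers occupy at most $\tau_1\gamma T/\eta=\eta T$ rounds, and
\begin{equation}\label{eq:upper}
\Reg_T\le6\eta T+5G^2\tau_1C_T/\eta^2 .
\end{equation}
For (ii), take $\eta=\min\{\eta_0,(P/T)^{1/3}\}$. For (iii), take $\eta=\min\{\eta_0,(P/T)^{\alpha}\}$ with $\alpha=1/(\kappa+3)$.

\myParagraph{The remaining depths} Take $b=r/8$. If $d=1$, then $y_{t+1}=\theta_t$, which is safe. Moreover $\|u_t\|\le G\gamma$, except after an alarm, when $\|u_t\|\le2Gb\le1$. For $\gamma$ below a constant $\gamma_0$, \eqref{eq:ogd} gives $\Reg_T=O(\gamma T+C_T/\gamma)$. Take $\gamma=\min\{\gamma_0,\sqrt{P/T}\}$.

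If $d=\infty$, run the algorithm with $\gamma=0$ and without fine maneuvers. The safety argument still applies, and every safe controller has regret at most $5T$. \qed

\section{Proof of Theorem~\ref{thm:main}: Lower Bounds}\label{app:lower}

Since $\zeta$ is a submersion, nearby leaves are uniformly close on compact sets. So, for given $a$ and $\omega$,
\begin{equation}\label{eq:incl}
\calZ_L(x,a,\omega/2)\subseteq\calZ_L(\tilde x,a/2,\omega)
\end{equation}
whenever $\|x-\tilde x\|$ is small enough.

\begin{lemma}\label{lem:block}
Let $L$ be regular with $L^+\neq\R^n$, and let $\omega\in(0,\frac12]$. There is $\lambda\in(0,1)$ such that, for all $x\in B_3$ and $\delta\in\R^n$, some $p\in\calZ_L(x,a_0/2,\omega)$ satisfies $|p^\top\delta|\ge\lambda\dist(\delta,L^+)$. One can take $p\perp L^+$.
\end{lemma}

\begin{proof}
By~\eqref{eq:succ}, each set $\calZ_L(x,a_0,\omega/2)$ contains a basis of $(L^+)^\perp$. By~\eqref{eq:incl}, this basis serves all points near $x$. Finitely many such neighborhoods cover $B_3$.
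\end{proof}

Since $x$ lies on its own leaf, $g^\top p$ vanishes at a point $x'$ with $\|x'-x\|\le\omega$. At that point,
\begin{equation}\label{eq:jitter}
\dist(\delta+v,L^+)\ge\lambda\dist(\delta,L^+)\quad\forall v\in D(x').
\end{equation}

\subsection{Infinite Depth}

Let $L=L^+\ne\R^n$ be the last member of the chain, and let $\Pi=\Pi_{L^\perp}$. If $D(0)\subseteq L$, then (R1) gives $D(x)\subseteq L$ everywhere, contrary to bracket generation. So there is $v_0\in D(0)$ with $\Pi v_0\ne0$ and $\|v_0\|\le\min\{W/2,1/G\}$.

The comparator makes the displacement $\pm v_0$ in round 1 and then rests, so $C_T\le1$. The adversary uses $\calQ_t=\{x_t^*\}$ and $c_t(x,u)=\|x-x^*_{t+1}\|$. Let $z_t$ and $z_t^*$ be the two states before the noise $w_{t-1}$ is added. The gap
\[
\delta_t=z_t-z_t^*=x_t-x_t^*
\]
is known when that noise is chosen. A safe controller has $\|\delta_t\|\le\rho$, since otherwise zero noise would make it unsafe. It suffices to bound $\|\Pi\delta_t\|$ from below for $t\ge2$.

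Fix $0<\omega<\min\{\|\Pi v_0\|,W/4,\rho\}$, to be decreased below. Call time $t$ \emph{far} if $\|\Pi\delta_t\|>\omega$. Choose the sign of $v_0$ so that time 2 is far. Let $J=\lceil4/W\rceil$. The adversary chooses $x_t$ by \emph{recentering} if one of the times $t-J+1,\dots,t$ is far, and by \emph{holding} otherwise.

\myParagraph{Recentering} The noise has two parts. The first moves $z_t^*$ toward the origin by $\min\{W/2,\|z_t^*\|\}$. The second has norm at most $\omega$ and puts the learner at a point where~\eqref{eq:jitter} holds for $\delta_t$. Hence
\[
\|\Pi\delta_{t+1}\|\ge\lambda\|\Pi\delta_t\|,\qquad
\|x_t^*\|\le\max\{\|z_t^*\|-\tfrac W4,\omega\}.
\]
Every stretch of holding follows $J$ recenterings, so it starts with $\|z_t^*\|\le\omega$ and $\|\Pi\delta_t\|\ge\lambda^J\omega$.

\myParagraph{Holding} At the start of the stretch, put $\bar x=z_t$, so that $\|\bar x\|\le2\rho$. By Lemma~\ref{lem:block}, take $p\in\calZ_L(\bar x,a_0/2,\omega)$ with $|p^\top\delta_t|\ge\lambda^{J+1}\omega$. The adversary will keep the learner at zeros of $g^\top p$, so that $p^\top\delta_t$ stays constant.

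Normalize $\zeta(0)=0$, and let $\pi$ be the orthogonal projection onto the tangent space of the leaf at $0$. The map $\Psi=(\pi,\zeta)$ is a bi-Lipschitz diffeomorphism near $0$. In what follows, $C$ denotes constants that depend only on $g$, and $\rho_0$ is small enough that all points lie in this neighborhood. At each time of the stretch, define
\[
\hat x_t=\Psi^{-1}\big(\pi\delta_t,\zeta(\bar x)\big).
\]
This point is on the leaf of $\bar x$, and $\|\hat x_t-\bar x\|\le C\rho<a_0/2$. The adversary chooses for $x_t$ a zero of $g^\top p$ within $\omega$ of $\hat x_t$. Since $x_t^*=x_t-\delta_t$, we get $\|x_t^*\|\le C\rho\le1$ and $\|\pi x_t^*\|\le\omega$.

It remains to check that $\|x_t-z_t\|\le W$. Throughout the stretch,
\[
\|\pi z_t-\pi\hat x_t\|=\|\pi z_t^*\|\le\omega .
\]
At its first time, $\zeta(z_t)=\zeta(\bar x)$. At later times, neither $t-1$ nor $t$ is far. So the step $v=z_t-x_{t-1}=\delta_t-\delta_{t-1}$, which lies in $D(x_{t-1})$, has $\|\Pi v\|\le2\omega$. By (R1) and compactness, $v$ is within $C\omega$ of $D(x_{t-1})\cap L$. By (R2), $\zeta(z_t)$ is then within $C\omega$ of $\zeta(x_{t-1})$, and hence of $\zeta(\hat x_{t-1})=\zeta(\bar x)$. Thus $\|\Psi(z_t)-\Psi(\hat x_t)\|\le C\omega$, and $\|x_t-z_t\|\le C\omega\le W$ once $\omega$ is small.

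The sets $\calQ_t$ lie in $B_1$ and move by at most $W$ per round, so the strategy is admissible. In both modes $\|\Pi\delta_t\|\ge\lambda^{J+1}\omega$. Therefore $\Reg_T\ge\lambda^{J+1}\omega T$ in every run. \qed

\subsection{Finite Depth}

Take $\calQ_t=B_1$. We condition on the controller's random seed, so that it is deterministic. For small $\eta>0$, let $\varphi$ equal $\eta$, $1$, or $\log(1/\eta)$ according as $d=1$, $d=2$, or $d\ge3$. Put $\tau=\lceil\varphi/\eta\rceil$. We show that following a random step of size $\eta$ for $\tau$ rounds costs order $\tau\eta$, and then turn this cost into regret.

\myParagraph{Geometry} Let $(\calF,M)=(\{0\},D)$ if $d=2$, and $(\calF,M)=(\calK,H)$ if $d\ge3$. Let $\Pi=\Pi_{\calF^\perp}$. In both cases $D\subseteq M$, and $M$ is constant along $\calF$. By Proposition~\ref{prop:test}, $M\ne\R^n$ on $B_3$. The space $M(x)$ is continuous wherever its dimension is locally maximal, which is so on a dense open set.

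Take $r$ from Lemma~\ref{lem:coarse} with $R=1/(2G)$. We can then choose $x^\circ$, $s>0$, and a unit vector $\xi$ with $x^\circ+B_{2s}\subseteq B_{r/2}$ and
\begin{equation}\label{eq:angle}
\dist(\xi,M(x))\ge\tfrac12\quad\text{on }x^\circ+B_{2s}.
\end{equation}
For $d=1$, take $x^\circ=0$, $s=r/4$, and any unit $\xi$. Put $\omega=\min\{W/4,s\}$, and assume $\eta\le\omega/2$.

\myParagraph{One block} A block has $\tau$ rounds. It starts at some $y=y^\circ$ with $\nu=0$. Its target $\theta$ is one of two points $\theta^\circ\pm\eta\xi$ in $x^\circ+B_s$. Its \emph{cost} is the sum of $\|y_{t+1}-\theta\|+\|u_t\|$ over its rounds. We claim that, for at least one sign, the adversary forces cost at least $c\tau\eta$, where $c>0$ does not depend on $\eta$.

For $d=1$, the block's only input is chosen before the sign is revealed, so one sign costs at least $\eta$.

For $d\ge2$, the adversary keeps $\|\nu\|\le2\omega$, which makes the noise admissible, and it resets $\nu=0$ in the last round. Write $\delta=y-\theta$. The \emph{first stage} lasts as long as $\|\Pi\delta\|\le\omega$ has held since the start of the block. In this stage the adversary sets $\nu=-\Pi(y-y^\circ)$. The state then stays in $y^\circ+\calF$, so $y$ stays in $y^\circ+M(y^\circ)$.

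If the first stage is empty for one sign, select that sign. Otherwise $M(y^\circ)=M(\theta+\Pi(y^\circ-\theta))$ satisfies~\eqref{eq:angle}. One of the two targets is then at distance at least $\eta/2$ from $y^\circ+M(y^\circ)$; select it. For the selected sign there are two possibilities. Either $\|\delta\|\ge\eta/2$ after every round, which costs $\tau\eta/2$. Or the controller passes from $\|\Pi\delta\|>\omega$ to $\|\delta\|<\eta/2$ after the first stage. We bound the effort of this passage.

If $d=2$, the adversary sets $\nu=0$ after the first stage. The passage takes effort at least $\omega/(2G)$.

If $d\ge3$, the adversary applies~\eqref{eq:jitter} with $L=\{0\}$ and $L^+=\calK$. It picks $x'$ within $\omega$ of the current $y$. It keeps the state at $x'$, by setting $\nu=x'-y$, until $y$ is more than $\omega$ from where it was at the pick. Then it picks again. Each repeated pick costs the controller effort at least $\omega/G$. From one pick up to and including the next, $\|\Pi\delta\|$ shrinks by at most the factor $\lambda$. So the passage needs $k$ repeated picks with $\lambda^{k+1}\omega<\eta/2$, and hence effort of order at least $\log(1/\eta)$.

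Since $\tau\eta\le2\varphi$, the claim follows in all cases.

\myParagraph{One epoch} Let $J=\lfloor s^2/(8\eta^2)\rfloor$. Let $\sigma_0=0,\sigma_1,\dots,\sigma_J$ be a symmetric random walk with steps $\pm\eta$, stopped on leaving $[-s/2,s/2]$. By Kolmogorov's inequality, it is never stopped with probability at least $1/2$. Block $j\in\{1,\dots,J\}$ has target $\theta^{(j)}=x^\circ+\sigma_j\xi$. By the claim, its expected cost is at least $c\tau\eta/4$.

The blocks are preceded by a fixed number $O(1/\eta)$ of rounds with zero loss and zero noise. In these rounds the comparator, which knows the walk, uses Lemma~\ref{lem:coarse} to reach a point $y^*$ within $c\eta/8$ of $\theta^{(J)}$. We may assume $c\le1$, so $y^*\in B_{r/2}$. The comparator then rests. It stays in $B_1$ and spends effort at most $1$ in the epoch.

In block $j$ the loss is $c_t(x,u)=h_t^\top x+\|u\|$, where $h_t$ is the unit vector along $y_{t+1}-\theta^{(j)}$, or zero if that difference vanishes. The regret in round $t$ equals
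\[
\|y_{t+1}-\theta^{(j)}\|+\|u_t\|+h_t^\top(\theta^{(j)}-\theta^{(J)})+h_t^\top(\theta^{(J)}-y^*).
\]
The third term has mean zero, because the walk is a martingale and $h_t$ does not depend on its later steps. The fourth is at least $-c\eta/8$. So the epoch has expected regret at least $cJ\tau\eta/8$.

\myParagraph{Choice of scale} For small $\eta$, an epoch lasts at most $2J\tau\le\varphi/\eta^3$ rounds. When $P/T$ is at most a small constant $c_0$, choose $\eta$ with $T\eta^3=P\varphi$. Run $\lfloor P\rfloor$ epochs with independent walks, and use zero loss and noise afterwards. The expected regret is
\[
\Omega(P\varphi/\eta^2)=\Omega(T\eta),
\]
which is the lower bound in each of (i)--(iii). For $P>c_0T$ and large $T$, use $\MM(T,P)\ge\MM(T,c_0T)=\Omega(T)$. \qed

\section{Proof of Lemma~\ref{lem:coarse}}

By the Chow--Rashevskii theorem, the sub-Riemannian distance of bracket-generating fields induces the usual topology~\cite{montgomery}. It is therefore uniformly continuous on compact sets. So for small $r$ there is a path $\dot\chi=g(\chi)u$ on $[0,1]$ from $x$ to $x+v$ with $\|u(\cdot)\|\le R$. It stays in $B_3$.

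Let $u_i$ be the integral of $u$ over $[\frac{i-1}N,\frac iN]$. Each step of~\eqref{eq:sys} has local error $O(N^{-2})$, so the discrete Gr\"onwall inequality bounds the final error by $C/N$. With noise, the states stay in $B_3$ and change by at most $\exp(GR)NW\le2NW$. The displacement thus changes by at most $2GRNW\le NW$. \qed

\section{Proof of Lemma~\ref{lem:fine}}\label{app:fine}

Here and in the next appendix we use three standard facts~\cite{bm,vdd}. First, functions defined by first-order formulas over the reals, from analytic functions restricted to compact balls, are subanalytic (definable in $\R_{\mathrm{an}}$). Second, such a function on an open set is continuous on a dense open subset. Third, {\L}ojasiewicz's inequality: if $f_1,f_2$ are continuous and subanalytic on a compact subanalytic set, and $f_1=0$ implies $f_2=0$, then $|f_1|\ge c|f_2|^{k}$ for some $c,k>0$.

\subsection{Any Finite Depth}

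We prove the statement for $v\in L_j$ by induction on $j$. The case $j=0$ is trivial. Let $L=L_j$. Apply the hypothesis with $a/2$ to get $b',W_0',\kappa'$, and put $b=\min\{b'/3,a/12\}$. Let $\Pi_0,\Pi_1,\Pi_2$ project onto $L$, $L^+\cap L^\perp$, and $(L^+)^\perp$.

\myParagraph{Finding a useful place} For $x\in B_2$ and unit $p\perp L$, define
\[
\mu(x,p)=\max_{|\bv|\le b}\ \min_{\|x'-E_\bv(x)\|\le\omega}\|g(x')^\top p\|,
\]
where $\bv$ has length $N$. We claim that, for large $N$ and small $\omega$, $\mu(x,p)=0$ implies $\Pi_1p=0$.

Fix $\tilde x\in B_2$. By (R2) and the submersion theorem, the points $E_\bv(\tilde x)$, for $|\bv|\le b$ and $\bv$ of some fixed length, cover the part of a leaf within some distance $a'\le a_0$ of one of its points $\hat x\in B_3$. Choose $\omega'$ so that $\calZ_L(\hat x,a',2\omega')\subseteq(L^+)^\perp$. For $x$ near $\tilde x$, these endpoints shift by at most $\omega'$. So for $\omega\le\omega'$, the equality $\mu(x,p)=0$ puts $p$ in $\calZ_L(\hat x,a',2\omega')$. Sequences can be padded with zeros, and compactness of $B_2$ proves the claim.

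The function $\mu$ is continuous and subanalytic. Hence
\begin{equation}\label{eq:loj}
\mu(x,p)\ge c\|\Pi_1p\|^k .
\end{equation}
To \emph{travel} along $\bv$, the controller makes the displacements $\Pi_{D(x_t)\cap L}v_i$ at its actual states. They lie exactly in $L$ and have total length at most $b$. Choose $W_0\le W_0'$ so small that the state ends within $\omega$ of $E_\bv(x)$. This choice does not depend on $\varepsilon$, because $N$ and $\omega$ do not.

\myParagraph{The maneuver} Let $v\in L^+$ with $\|v\|\le b$. We may assume $\varepsilon\le b$, since otherwise nothing needs to be done. Let $e$ be the running displacement minus $v$, and put
\[
V=\|\Pi_1e\|^2+\varepsilon^{-2}\|\Pi_2e\|^2,\qquad q=\Pi_1e+\varepsilon^{-2}\Pi_2e .
\]
Initially $V\le b^2$. If $V\le1$ and $\|\Pi_1e\|>\varepsilon/3$, then $\varepsilon/3\le\|q\|\le1/\varepsilon$, and $p=q/\|q\|$ has $\|\Pi_1p\|\ge\varepsilon^2/3$. By~\eqref{eq:loj}, $\mu(x,p)\ge\mu_0:=\varepsilon^{k'}$ for a constant $k'>0$. Set
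\[
\sigma=\frac{\varepsilon^3\mu_0}{3G^2},\qquad\beta=\frac{\sigma\varepsilon\mu_0}3,\qquad\varepsilon'=\frac{\varepsilon\beta}6 .
\]
Repeat the following cycle.
\begin{enumerate}
\item By the induction hypothesis, make the displacement $-\Pi_0e$ to accuracy $\varepsilon'$. Stop if now $\|\Pi_1e\|\le\varepsilon/3$.
\item Travel along a maximizer $\bv$ for $\mu(x,p)$, where $x$ is the current state.
\item At the state $x'$ reached, apply $u=-\sigma\,g(x')^\top p/\|g(x')^\top p\|$.
\end{enumerate}

Step 1 changes the part of $e$ in $L^\perp$ by at most $\varepsilon'$, so it raises $V$ by at most $3\varepsilon'/\varepsilon=\beta/2$. Step 2 changes neither $V$ nor $q$. Step 3 changes $V$ by at most
\[
-2\sigma\|q\|\mu_0+\varepsilon^{-2}G^2\sigma^2\le-\beta .
\]
So between steps $V\le b^2+\beta/2\le2b^2\le1/9$, and there are at most $1+1/\beta$ cycles. At the stop, $\|\Pi_2e\|\le\varepsilon\sqrt V\le\varepsilon/3$, and hence $\|e\|\le\varepsilon'+2\varepsilon/3\le\varepsilon$.

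Outside step 1 we have $\|\Pi_0e\|\le\varepsilon'+b+G\sigma\le3b\le b'$, so the hypothesis does apply. There the running displacement is at most $b+3b+2b\le a/2$, and step 1 adds at most $a/2$. All inputs have norm at most one, since $Gb\le1$. A cycle lasts at most $(\varepsilon')^{-\kappa'}+N+1$ rounds. The total duration is thus at most $\varepsilon^{-\kappa}$ for some $\kappa$. This completes the induction.

\subsection{Depth Two}

Here $H(x)=\R^n$. So at each $x\in B_2$ some vectors from the spaces $D(x+k_i)$, with $k_i\in\calK$ and $\|k_i\|\le a/2$, form a basis. By compactness there is $C$ such that every $v$ can be written as
\[
v=\sum_{i=1}^ng(x+k_i)u_i,\qquad\sum_{i=1}^n\|u_i\|\le C\|v\| .
\]
For $i=1,\dots,n$, make the displacement $k_i$, apply $u_i$, and make the displacement $-k_i$. The displacements $\pm k_i$ are exact, because $\calK\subseteq D(x')$ for every $x'$. When $u_i$ is applied, the state is within $GC\|v\|+3nW$ of $x+k_i$. The final error is therefore at most
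\[
GC\|v\|\,(GC\|v\|+3nW)\le\|v\|/2
\]
if $b$ and $W_0$ are small. Repeat this \emph{halving step} on the remaining error. The running displacement is at most $2b+a/2+GCb\le a$ for small $b$. \qed

\subsection{The Example of Section~\ref{sec:three}}

The coordinates $(x_2,x_4,x_5)$ with inputs $(u_2,u_3)$ form a system of depth two. So do $(x_1,x_2,x_3)$ with inputs $(u_1,u_2)$, and these inputs do not displace $x_4$ or $x_5$. Alternate two operations. First, halve the error in $(x_4,x_5)$ by one halving step of the former system. Second, reduce the error in $(x_1,x_2,x_3)$ to $\eta/2$ by a fine maneuver of the latter. If the amplitude of the halving step, and then $b$, are chosen small, the second operation is always within its range. This gives $\tau_1=C\log(1/\eta)$ and $\tau_2=C\log^2(1/\eta)$, which satisfy~\eqref{eq:param} for small $\eta$. Optimizing~\eqref{eq:upper} yields $O(T^{2/3}P^{1/3}\log^{1/3}(2T/P))$.

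\section{Proof of Proposition~\ref{prop:generic}}

Fix $L$. We show that every open ball contains a smaller one at all of whose points (R1)--(R3) hold. These properties pass to smaller balls, and they are unaffected by translation and rescaling. Repeating the argument at most $n$ times along the chain then proves the proposition.

\myParagraph{(R1)} Pass to a ball on which $\dim(D(x)\cap L)$ takes its minimal value. There $\Pi_{D(x)\cap L}$ is analytic.

\myParagraph{(R2)} We follow the orbit construction of~\cite{js}. For $|\bv|$ below a small threshold, $E_\bv$ is a local diffeomorphism on a smaller ball. Put $M_\bv=(\partial_xE_\bv)^{-1}\partial_\bv E_\bv$, and let $\Delta(x)$ be spanned by the columns of all $M_\bv(x)$. By analyticity in $\bv$, lowering the threshold does not change $\Delta$. Pass to a ball where $\dim\Delta$ is maximal, and hence constant. For a concatenation $(\bv,\bv')$, with $x'=E_\bv(x)$, the chain rule gives
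\begin{equation}\label{eq:chain}
\im M_{(\bv,\bv')}(x)=\im M_\bv(x)+(\partial_xE_\bv)^{-1}\im M_{\bv'}(x').
\end{equation}
Thus $(\partial_xE_\bv)^{-1}\Delta(x')\subseteq\Delta(x)$, with equality by dimension.

So every $E_\bv$ preserves $\Delta$, and so does $E_\bv^{-1}\circ E_{\bv+s\mathbf e}$ for any direction $\mathbf e$ and small $s$. Differentiating at $s=0$ shows that bracketing with the field $M_\bv\mathbf e$ preserves $\Delta$. These fields span $\Delta$, so $\Delta$ is involutive. On a smaller ball, the Frobenius theorem gives an analytic submersion $\zeta$ whose leaves are tangent to $\Delta$.

The image of $\partial_\bv E_\bv(x)$ lies in $\Delta(E_\bv(x))$. Hence $\zeta$ is constant along each short segment from $x$ in a direction of $D(x)\cap L$. If the rank of $M_\bv(x)$ is less than $\dim\Delta$, then by~\eqref{eq:chain} an arbitrarily short $\bv'$ raises it. At most $n$ such extensions give the rank required in (R2).

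\myParagraph{(R3)} Let $S(x,a)$ be the left side of~\eqref{eq:succ}. It grows as $a$ decreases. So it equals a subspace $S(x)$ for all $a$ below some positive threshold. Let $a(x)$ be the largest such threshold, capped at a small constant. This function is subanalytic, so it is continuous on some ball. We may thus pass to a ball on which $a(x)>2a_0>0$.

Let $\tilde x$ minimize $\dim S$ on this ball. Choose $\omega$ so that $\calZ_L(\tilde x,a_0,\omega)$ spans $S(\tilde x)$. By~\eqref{eq:incl}, which uses only that $\zeta$ is a submersion,
\[
S(x)=S(x,2a_0)\subseteq S(\tilde x)
\]
for all $x$ near $\tilde x$. By minimality, equality holds. This is (R3) near $\tilde x$. \qed

\section{Proof of Proposition~\ref{prop:test}}

For fixed $v$, the function $v-\Pi_{D(x)}v$ is analytic. So the intersection of the spaces $D(x)$ over any ball equals $\calK$. For $L=\{0\}$ the leaves are points, and $\calZ_L(x,a,\omega)$ consists of the unit vectors of the spaces $D(x')^\perp$ with $\|x'-x\|\le\omega$. These span $\calK^\perp$. Hence $L_1=\calK$. For $L=\calK$, conditions (R1) and (R2) hold with $\zeta=\Pi_{\calK^\perp}$. It remains to compute~\eqref{eq:succ} for $L=\calK$.

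\myParagraph{(a)} The sets $\calZ_\calK(x,a,\omega)$ are compact and nested in $\omega$. Their intersection is the unit sphere of $H(x)^\perp$. So the left side of~\eqref{eq:succ} is $\{0\}$ if and only if $H(x)=\R^n$. Both claims follow.

\myParagraph{(b)} We show that every set $\calZ_\calK(x,a,\omega)$ spans $\calK^\perp$, which gives $\calK^+=\calK$.

If $\calK=\{0\}$ or $m=n-1$, then $H=D$, so $D$ is constant along $\calK$. The set then contains the unit vectors of $D(x')^\perp$ for all $\|x'-x\|\le\omega$, and these span $\calK^\perp$.

Now let $\dim\calK=m-1$. Write $D=\calK\oplus\R f$ with an analytic unit field $f\perp\calK$. Then $H$ is spanned by $\calK$ and the derivatives of $f$ along $\calK$, including $f$ itself. Within $\omega/2$ of $x$, take an open set on which $\dim H$ is constant. Suppose that all first derivatives of these spanning fields lay in $H$ there. Then $H$ would be closed under brackets, contrary to Assumption~\ref{as:g}. So there are a point $\tilde x$ in that set, a unit vector $p_0\perp H(\tilde x)$, and a unit direction $\xi$ such that, for $k\in\calK$,
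\[
p_0^\top f(\tilde x+k)\equiv0,\qquad \psi(k):=p_0^\top\partial_\xi f(\tilde x+k)\not\equiv0 .
\]
Since $\psi$ is analytic, $\calK\cap B_a$ has a finite $\omega/4$-net of points $k_i$ with $\psi(k_i)\ne0$. The function $p_0^\top f$ takes both signs on each segment $\tilde x+k_i+[-\frac\omega4,\frac\omega4]\xi$. So does $p^\top f$ for every unit $p\perp\calK$ close to $p_0$. Hence $g^\top p$ has a zero on every segment, and $p\in\calZ_\calK(x,a,\omega)$. These vectors $p$ span $\calK^\perp$. \qed

\end{document}
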